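\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hb}{\bar H}
\newcommand{\Hm}{H_{\max}}
\newcommand{\Ht}{\tilde H}
\newcommand{\cn}[1]{[\![#1]\!]}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\dist}{\operatorname{dist}}

\title{Stragglers, Sparsity and Delay as an Implicit Extragradient Step:\\ An Exact Threshold for LOSCAR-SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In LOSCAR-SGD, workers of unequal speed take plain gradient steps and average a random fraction $p$ of their coordinates after a delay. Its existing analysis counts the resulting disagreement as an error. We show that the disagreement has a definite direction: it makes the average model take an extragradient step that no worker computes. The size of this step is set by the number
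\[
\Lambda=\frac{\operatorname{Var}(H)}{\operatorname{Mean}(H)}\Bigl(\frac2p-1+2\delta\Bigr),
\]
where $H$ lists the local step counts and $\delta$ is the fraction of a round spent communicating. If $\Lambda>1$, the unmodified method with a small constant stepsize converges on every monotone Lipschitz problem that has a solution. This includes bilinear games, on which each worker alone diverges. If $\Lambda<1$, then for every stepsize it diverges on some bilinear game. We prove finite-time bounds under noise and a weak Minty condition, find the exact leading constant of the worst-case rate, and show that the stepsize range is sharp up to constants for fixed speeds and no delay. In minimization, the implicit gradient penalty changes sign at the same threshold.
\end{abstract}

\section{Introduction}

Distributed training saves time by letting the workers' models drift apart. With \textbf{worker-specific step counts}, fast machines do not wait for slow ones. With \textbf{sparse averaging}, only some coordinates are exchanged in a round. With \textbf{overlap}, computation continues while a message travels, so the average is out of date when it arrives. The LOSCAR-SGD method of \citet{maziane2026} uses all three devices, and in their convergence bound sparser masks and longer delays enlarge the error terms.

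A bound on the size of the disagreement says nothing about its direction. Yet the direction is far from arbitrary. All workers follow the same vector field, and the fast ones are ahead. The fast ones also supply most of the gradients, so a typical gradient is evaluated \emph{ahead of the average model}. A sparse mask lets this lead accumulate over many rounds, and the delay-corrected merge preserves the part of it that was gained during communication.

Evaluating the field ahead of the current point is the idea behind the extragradient method \citep{korpelevich1976}, the classical remedy for the divergence of gradient descent-ascent in games. This leads to our question.
\begin{center}
\emph{Can unequal speeds, sparsity and delay make LOSCAR-SGD solve problems\\ on which its synchronized version diverges, and exactly when?}
\end{center}
They can, and one number decides when. For example, take two workers that make two steps and one step of gradient descent-ascent per round. With full averaging, every stepsize fails on some bilinear game. If the workers average fewer than $2/7$ of the coordinates, a small stepsize solves all monotone problems with a given Lipschitz constant. If the slow worker is then upgraded to match the fast one, the method diverges again. Table~\ref{tab} compares our setting with the closest earlier results.

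\begin{table}[t]
\centering
\begin{tabular}{lcccc}
\toprule
Analysis & Problem class & Step counts & Random masks & Delay\\
\midrule
\citet{maziane2026} & smooth minimization & general & yes & yes\\
\citet{pethick2023} & cohypomonotone & $0$ or $2$ & no & no\\
\citet{sanyal2026} & monotone and $C^1$ & $0$ or $k$ & no & no\\
This paper & weak Minty & general & yes & yes\\
\bottomrule
\end{tabular}
\caption{Guarantees for averaging the results of plain gradient steps. The middle rows concern Lookahead, viewed as averaging between idle and active workers. The weak Minty class contains the solvable monotone and cohypomonotone problems.}
\label{tab}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item We identify the \emph{dispersion number} $\Lambda$ of a configuration and prove that LOSCAR-SGD converges on monotone problems when $\Lambda>1$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:iterates}). The finite-time bound has absolute constants. It allows noise and weak Minty operators, and it needs neither differentiability nor bounded gradients.
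\item We prove that the threshold is exact and find the leading constant of the worst-case rate (Theorem~\ref{thm:exact}). We also show that both restrictions on the stepsize are needed (Proposition~\ref{prop:step}).
\item We derive the differential equation followed by the average model (Theorem~\ref{thm:ode}). When minimizing $f$, it is the gradient flow of $f+\frac\eta4(1-\Lambda)|\nabla f|^2$.
\item We separate the two merge rules of \citet{maziane2026}. On the same game and with the same parameters, delay correction converges and overwriting diverges (Section~\ref{sec:examples}).
\end{itemize}

\subsection{Related work}

\paragraph{Sparse and overlapped averaging}
The algorithm and its timing model are due to \citet{maziane2026}, and we reuse their identities for the average and for the effect of a mask. Sparse parameter averaging appears in \citet{beton2025}. A dense form of the corrected merge is used in CoCoD-SGD \citep{shen2019}. These works concern minimization.

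\paragraph{Lookahead}
The closest precedent for our result is Lookahead \citep{zhang2019}, which takes $k$ steps and then keeps a fraction $\alpha$ of the displacement. \citet{chavdarova2021} observed that this damps rotation in games, and \citet{ha2022} analyzed the bilinear case. \citet{pethick2023} related the case $k=2$ to extragradient and proved global convergence on cohypomonotone problems. By a modal analysis of the Jacobian, \citet{sanyal2026} arrive at the condition $\alpha<1-1/k$ for monotone $C^1$ operators. That condition is a special case of $\Lambda>1$. These arguments treat a round as a map of one iterate. In our setting the workers need never hold the same model, and the masks do not commute with the Jacobian.

\paragraph{Distributed games}
Analyses of local descent-ascent typically use a form of strong monotonicity, or different time scales for the two players \citep{deng2021,zhang2023}. Merely monotone problems are usually handled by an explicit extragradient step on each worker; see \citet{novoselov2026} for recent rates. \citet{sharma2023} normalize unequal step counts away, because these distort the objective when the data are heterogeneous. \citet{adibi2023} observe that delayed gradients can make extragradient diverge. Here, unequal counts and delayed averaging are the cause of convergence.

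\paragraph{Modified equations}
Gradient descent implicitly adds the penalty $\frac\eta4|\nabla f|^2$ to the loss \citep{barrett2021}, and \citet{lim2025} extend this analysis to federated methods. Our proofs use two standard devices: the correctors of stochastic approximation \citep{benveniste1990} and virtual iterates \citep{mania2017}. The form of $\Lambda$, a variance of speeds divided by a mixing rate, is familiar from Taylor dispersion \citep{taylor1953}.

\section{Problem setup}

There are $n$ workers, and all of them want to solve the same equation
\[
F(x)=0,\qquad F:\R^d\to\R^d .
\]
Minimization corresponds to $F=\nabla f$. The game $\min_u\max_v\phi(u,v)$ corresponds to $F=(\nabla_u\phi,-\nabla_v\phi)$, and it is \emph{bilinear} if $\phi(u,v)=u^\top Av$. We write $|\cdot|$ for the Euclidean norm.

\begin{assumption}[Timing model of \citealp{maziane2026}]\label{ass:time}
One step of worker $i$ takes $\tau_i$ seconds, where $\tau_i$ is a positive integer. Let $\tau=\operatorname{lcm}(\tau_1,\dots,\tau_n)$. A round has a computation phase of length $M\tau$, for an integer $M\ge1$, followed by a communication phase of length $\zeta\in\{0,\tau,2\tau,\dots\}$.
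\end{assumption}

The step counts in the two phases, their sum, and the overlap fraction are
\[
N_i=\frac{M\tau}{\tau_i},\qquad Q_i=\frac{\zeta}{\tau_i},\qquad H_i=N_i+Q_i,\qquad \delta=\frac{\zeta}{M\tau+\zeta}.
\]
Our three theorems use only that $N_i$ and $Q_i$ are nonnegative integers, not all zero, with $Q_i=\delta H_i$. In particular, they allow idle workers.

\begin{assumption}[Lipschitz continuity]\label{ass:lip}
For some $L>0$ and all $x,y\in\R^d$, we have $|F(x)-F(y)|\le L|x-y|$.
\end{assumption}

\begin{assumption}[Weak Minty solution]\label{ass:minty}
There are $\rho\ge0$ and $x^\star\in\R^d$ such that $F(x^\star)=0$ and
\[
\langle F(x),x-x^\star\rangle\ge-\rho|F(x)|^2\qquad\text{for all }x\in\R^d .
\]
\end{assumption}

This condition is due to \citet{diakonikolas2021}. It holds with $\rho=0$ at every zero of a \emph{monotone} operator, meaning one with $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. Convex-concave games, and bilinear games in particular, give monotone operators.

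\begin{assumption}[Stochastic oracle]\label{ass:oracle}
Worker $i$ evaluates $g_i(x,\xi)$, where $\E\, g_i(x,\xi)=F(x)$ and $\E|g_i(x,\xi)-F(x)|^2\le\sigma^2$ for every $x$. All samples and masks are mutually independent.
\end{assumption}

\section{Local gradient steps with delayed sparse averaging}

We run LOSCAR-SGD without any change, with $g_i$ as its stochastic gradient.

\paragraph{One round}
Fix a stepsize $\eta>0$ and a mask size $K\in\{1,\dots,d\}$, and set $p=K/d$ and $q=1-p$. In round $r$, worker $i$ computes
\[
w_{i,0}^r=x_i^r,\qquad w_{i,t+1}^r=w_{i,t}^r-\eta\, g_i(w_{i,t}^r,\xi_{i,t}^r),\qquad 0\le t<H_i .
\]
It sends the masked coordinates of $y_i^r=w_{i,N_i}^r$, and it has reached $z_i^r=w_{i,H_i}^r$ when the reply arrives. A bar denotes the average over workers.

\paragraph{Merge rule}
Let $P_r$ be the projection onto a uniformly random set of $K$ coordinates, shared by all workers. The delay-corrected merge is
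\begin{equation}\label{eq:merge}
x_i^{r+1}=z_i^r+P_r(\bar y^r-y_i^r).
\end{equation}
The alternative, overwriting, sets $x_i^{r+1}=P_r\bar y^r+(I-P_r)z_i^r$. Our theorems concern \eqref{eq:merge}. The proofs use the distribution of the mask only through $\E P_r=pI$, so they also cover randomly chosen blocks or layers.

\paragraph{Connection to extragradient}
The following calculation is only motivation. Pretend that $F$ is constant and that there is no noise. In each round, worker $i$ moves by $-\eta(H_i-\Hb)F$ relative to the average. A coordinate has missed $q/p$ merges on average, and its last merge left $\delta$ rounds of lead in place. So worker $i$ starts a round about $(q/p+\delta)(H_i-\Hb)$ steps ahead of the average. Weighting this lead by the number $H_i$ of gradients that the worker supplies produces the variance of the step counts.

\section{Theory}

The results are stated in terms of
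\begin{equation}\label{eq:Lambda}
\Hb=\frac1n\sum_{i=1}^nH_i,\qquad V=\frac1n\sum_{i=1}^n(H_i-\Hb)^2,\qquad
\Lambda=\frac{V}{\Hb}\Bigl(\frac2p-1+2\delta\Bigr).
\end{equation}
We call $\Lambda$ the \emph{dispersion number}. It depends on neither the problem nor the stepsize. We also set
\[
\Hm=\max_iH_i,\qquad \kappa=1+\frac{2\rho}{\eta},\qquad \gamma=\frac{\eta L\Hm}{p},\qquad D^2=\frac1n\sum_{i=1}^n|x_i^0-x^\star|^2 .
\]
For monotone problems, $\kappa=1$. All proofs are in Appendix~\ref{app}.

\begin{theorem}[Convergence guarantee]\label{thm:main}
There are absolute constants $c\in(0,1)$ and $C>0$ with the following property. Let Assumptions~\ref{ass:time}--\ref{ass:oracle} hold, and suppose that
\begin{equation}\label{eq:step}
\Lambda>\kappa,\qquad \eta\le\frac{c}{L\Hm}\min\Bigl\{1,\;p\bigl(\sqrt{\Lambda/\kappa}-1\bigr)\Bigr\}.
\end{equation}
Then, for all initial models and every $R\ge1$,
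\begin{equation}\label{eq:rate}
\frac1R\sum_{r=0}^{R-1}\E|F(\bar x^r)|^2\le\frac{C}{\Lambda-\kappa}\left[\frac{(1+\gamma)^2D^2}{\eta^2\Hb R}+\Bigl(\frac1n+\gamma+\gamma^2\Bigr)\sigma^2\right].
\end{equation}
\end{theorem}

\paragraph{Interpretation}
A plain step can increase the squared distance to $x^\star$ by $\kappa\eta^2|F|^2$. When $\gamma$ is small, the merges remove about $\Lambda\eta^2|F|^2$ per step in the long run. The difference $\Lambda-\kappa$ drives convergence.

Unequal speeds are essential, since $V=0$ gives $\Lambda=0$. Once $V>0$, sparser masks and longer delays both increase $\Lambda$. The condition $\Lambda>\kappa$ reads $\rho<\eta(\Lambda-1)/2$, so any surplus above $\Lambda=1$ gives some tolerance to non-monotonicity.

\paragraph{Exactness of the threshold}
Let $\Gamma$ be the supremum of
\[
\frac{1}{|x^0-x^\star|^2}\sum_{r=0}^\infty\E|F(\bar x^r)|^2
\]
over all pairs $(F,x^\star)$ satisfying Assumptions~\ref{ass:lip} and~\ref{ass:minty}, with $\sigma=0$ and a common start $x_i^0=x^0\ne x^\star$. Thus $\Gamma$ is the best constant in a worst-case bound of the form $\Gamma D^2/R$ on the left side of \eqref{eq:rate}.

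\begin{theorem}[Exact threshold and constant]\label{thm:exact}
Let $d\ge2$, $\eta>0$, $L>0$ and $\rho\ge0$.
\begin{enumerate}
\item[(a)] If $\Lambda<\kappa$, there is a linear instance on which $\E|\bar x^r-x^\star|^2$ and $\E|F(\bar x^r)|^2$ grow exponentially.
\item[(b)] If $\Lambda=\kappa$, then $\Gamma=\infty$.
\item[(c)] If $\Lambda>\kappa$, then $\Gamma\ge1/(\eta^2\Hb(\Lambda-\kappa))$. Moreover, as $\eta\to0$ with $\kappa$ fixed,
\[
\Gamma=\frac{1+o(1)}{\eta^2\Hb(\Lambda-\kappa)} .
\]
\end{enumerate}
For $\rho=0$, all the lower bounds hold already for bilinear games.
\end{theorem}

Hence, with exact gradients, \emph{some stepsize gives a uniform $O(1/R)$ rate on monotone $L$-Lipschitz problems if and only if $\Lambda>1$.} In that case the models themselves converge.

\begin{corollary}[Convergence of the models]\label{cor:iterates}
Let $F$ be monotone and $L$-Lipschitz with a nonempty zero set $X^\star$. Let $\sigma=0$, and let \eqref{eq:step} hold with $\kappa=1$. Then, almost surely, all models $x_i^r$ converge to the same point of $X^\star$. If also $|F(x)|\ge\alpha\dist(x,X^\star)$ for some $\alpha>0$ and all $x$, then $\E\dist(x_i^r,X^\star)^2$ tends to zero geometrically. This covers every affine monotone $F$ with a zero.
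\end{corollary}

\paragraph{The stepsize range}
For large $\Lambda$, condition \eqref{eq:step} allows $\gamma$ to be large. The field may then change completely between two merges of the same coordinate. Neither term in the minimum can be improved in general.

\begin{proposition}[Sharp stepsize range]\label{prop:step}
Fix worker speeds that are not all equal, and let $\zeta=0$, $\rho=0$, $\sigma=0$ and $d\ge2$. There are $M_0$ and $c'>0$, depending only on the speeds, such that the following holds for all $M\ge M_0$ and all $p$. Put
\[
\eta_\star=\frac1L\min\Bigl\{\frac1M,\sqrt{\frac pM}\Bigr\}.
\]
If $\eta\le c'\eta_\star$, then \eqref{eq:step} holds. If $\eta\ge8\eta_\star$, there is an $L$-Lipschitz bilinear game on which $\E\sum_i|x_i^r|^2$ grows exponentially from a common start.
\end{proposition}

\paragraph{The implicit extragradient step}
The next result does not use Assumption~\ref{ass:minty}, so it also applies to non-convex minimization.

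\begin{theorem}[Modified equation]\label{thm:ode}
Let $F$ be bounded and differentiable, with a bounded Lipschitz Jacobian $J$. Let $\sigma=0$ and $x_i^0=x^0$ for all $i$, and let $X$ solve
\begin{equation}\label{eq:ode}
\dot X=-F(X)+\frac\eta2(\Lambda-1)\,J(X)F(X),\qquad X(0)=x^0 .
\end{equation}
Then, for every fixed $T>0$, as $\eta\to0$,
\[
\max_{r\le T/(\eta\Hb)}\bigl(\E|\bar x^r-X(\eta\Hb r)|^2\bigr)^{1/2}=O(\eta^{3/2}).
\]
\end{theorem}

Up to $O(\eta^2)$, the right side of \eqref{eq:ode} equals $-F\bigl(X-\frac\eta2(\Lambda-1)F(X)\bigr)$. This is an extragradient field with extrapolation stepsize $\eta(\Lambda-1)/2$.

\paragraph{Special case: minimization}
For $F=\nabla f$, equation \eqref{eq:ode} is the gradient flow of
\[
f+\frac\eta4(1-\Lambda)|\nabla f|^2 .
\]
Equal speeds give the penalty of \citet{barrett2021}, whatever the mask and the delay. The penalty vanishes at $\Lambda=1$ and has the opposite sign for $\Lambda>1$.

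\paragraph{Special case: Lookahead}
Let $p=1$ and $\delta=0$. Suppose that a fraction $\alpha$ of the workers take $k$ steps and the others are idle. With exact gradients this is Lookahead, and $\Lambda=(1-\alpha)k$. For $\rho=0$ we recover the condition $\alpha<1-1/k$ of \citet{sanyal2026}, without differentiability, although our stepsize constant is not optimized.

\paragraph{Time complexity}
A longer computation phase lowers the noise floor, so any accuracy can be reached with one sample per step.

\begin{corollary}[Time complexity]\label{cor:time}
Let Assumptions~\ref{ass:time}--\ref{ass:oracle} hold with $\rho=0$. If $\Lambda\ge4$ and $\eta=cp/(L\Hm)$, then, for an absolute constant $C'$,
\begin{equation}\label{eq:simple}
\frac1R\sum_{r=0}^{R-1}\E|F(\bar x^r)|^2\le C'\left(\frac{\Hm^2}{V}\cdot\frac{L^2D^2}{pR}+\frac{p\Hb}{V}\,\sigma^2\right).
\end{equation}
Fix speeds that are not all equal, and let $0<\varepsilon\le L^2D^2$. For a suitable $M$, the right side is at most $\varepsilon$ after $O(L^2D^2/(p\varepsilon))$ rounds, which take
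\[
O\left(\frac{L^2D^2}{\varepsilon}\cdot\frac{\tau+\zeta}{p}+\frac{L^2D^2\sigma^2}{\varepsilon^2}\cdot\tau\right)
\]
seconds. The implied constants depend only on the speeds.
\end{corollary}

The dependence on $\varepsilon$ matches that of stochastic extragradient with large batches \citep{diakonikolas2021}.

\section{Examples}\label{sec:examples}

The values below are computed from \eqref{eq:Lambda}; we report no simulations. Take two workers with $(\tau_1,\tau_2)=(1,2)$, exact gradients, $M=1$ and $\zeta=k\tau$. Then
\[
\Lambda=\frac{(1+k)(2/p-1)+2k}{6}.
\]
Full and immediate averaging ($p=1$, $k=0$) gives $\Lambda=1/6$, which is below the threshold. There are two ways to cross it. Without delay, $\Lambda>1$ exactly when $p<2/7$. Without sparsity, $\Lambda=(1+3k)/6$, which exceeds $1$ exactly when $k\ge2$.

The second way separates the merge rules. For $p=1$, overwriting sets $x_i^{r+1}=\bar y^r$, so for every delay it produces the same iterates as the case $k=0$. Take $k=2$, any $\eta$ satisfying \eqref{eq:step}, and the bilinear game that Theorem~\ref{thm:exact}(a) supplies for $k=0$. On this game overwriting diverges exponentially, while delay correction converges geometrically by Corollary~\ref{cor:iterates}.

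Large values of $\Lambda$ arise in ordinary configurations. The first experiment of \citet{maziane2026} has $H=(24,12,8,4)$, $p=0.3$ and $\delta=1/4$, which gives $\Lambda\approx28.8$.

\section{Conclusion}

Unequal speeds, sparse masks and delayed merges together act as an extragradient step. The dispersion number measures this step. It decides whether LOSCAR-SGD has a uniform rate on monotone problems, and it fixes the sign of the implicit gradient penalty in minimization.

The results have several limits. They assume homogeneous data and no constraints. Divergence is proved in mean square, and at $\Lambda=\kappa$ we only rule out a uniform $O(1/R)$ rate. Corollary~\ref{cor:time} gives no speedup in $n$, and we do not claim that the method is faster than explicit extragradient. We also leave open the threshold for overwriting with $p<1$.

\begin{thebibliography}{99}\small

\bibitem[Adibi et~al.(2023)]{adibi2023}
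A.~Adibi, A.~Mitra, and H.~Hassani. Min-max optimization under delays. arXiv:2307.06886, 2023.

\bibitem[Barrett and Dherin(2021)]{barrett2021}
D.~Barrett and B.~Dherin. Implicit gradient regularization. In \emph{ICLR}, 2021.

\bibitem[Benveniste et~al.(1990)]{benveniste1990}
A.~Benveniste, M.~M\'etivier, and P.~Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.

\bibitem[Beton et~al.(2025)]{beton2025}
M.~Beton et~al. Improving the efficiency of distributed training using sparse parameter averaging. ICLR workshop paper, 2025.

\bibitem[Chavdarova et~al.(2021)]{chavdarova2021}
T.~Chavdarova, M.~Pagliardini, S.~U. Stich, F.~Fleuret, and M.~Jaggi. Taming GANs with Lookahead-minmax. In \emph{ICLR}, 2021.

\bibitem[Combettes and Pesquet(2015)]{combettes2015}
P.~L. Combettes and J.-C. Pesquet. Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random sweeping. \emph{SIAM Journal on Optimization}, 25(2), 2015.

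\bibitem[Deng and Mahdavi(2021)]{deng2021}
Y.~Deng and M.~Mahdavi. Local stochastic gradient descent ascent: Convergence analysis and communication efficiency. arXiv:2102.13152, 2021.

\bibitem[Diakonikolas et~al.(2021)]{diakonikolas2021}
J.~Diakonikolas, C.~Daskalakis, and M.~I. Jordan. Efficient methods for structured nonconvex-nonconcave min-max optimization. In \emph{AISTATS}, 2021.

\bibitem[Ha and Kim(2022)]{ha2022}
J.~Ha and G.~Kim. On convergence of Lookahead in smooth games. In \emph{AISTATS}, 2022.

\bibitem[Korpelevich(1976)]{korpelevich1976}
G.~M. Korpelevich. The extragradient method for finding saddle points and other problems. \emph{Ekonomika i Matematicheskie Metody}, 12, 1976.

\bibitem[Lim et~al.(2025)]{lim2025}
J.~Lim et~al. Convergence analysis of federated learning methods using backward error analysis. arXiv:2503.03139, 2025.

\bibitem[Mania et~al.(2017)]{mania2017}
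H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran, and M.~I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. \emph{SIAM Journal on Optimization}, 27(4), 2017.

\bibitem[Maziane et~al.(2026)]{maziane2026}
Y.~Maziane, A.~Mahran, A.~Maranjyan, and P.~Richt\'arik. LOSCAR-SGD: Local SGD with communication-computation overlap and delay-corrected sparse model averaging. arXiv:2605.20866, 2026.

\bibitem[Novoselov et~al.(2026)]{novoselov2026}
K.~Novoselov, Y.~Dorn, D.~Dvinskikh, and A.~Gasnikov. Optimal rates for federated variational inequalities under different relaxations of bounded variance assumption. arXiv:2610.12641, 2026.

\bibitem[Pethick et~al.(2023)]{pethick2023}
T.~Pethick, W.~Xie, and V.~Cevher. Stable nonconvex-nonconcave training via linear interpolation. In \emph{NeurIPS}, 2023. arXiv:2310.13459.

\bibitem[Robbins and Siegmund(1971)]{robbins1971}
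H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}. Academic Press, 1971.

\bibitem[Sanyal et~al.(2026)]{sanyal2026}
A.~Sanyal, B.~A.~M. Sidahmed, R.~Burkholz, and T.~Chavdarova. Frequency-based hyperparameter selection in games. In \emph{AISTATS}, 2026. arXiv:2601.18409.

\bibitem[Sharma et~al.(2023)]{sharma2023}
P.~Sharma, R.~Panda, and G.~Joshi. Federated minimax optimization with client heterogeneity. arXiv:2302.04249, 2023.

\bibitem[Shen et~al.(2019)]{shen2019}
S.~Shen, L.~Xu, J.~Liu, X.~Liang, and Y.~Cheng. Faster distributed deep net training: Computation and communication decoupled stochastic gradient descent. arXiv:1906.12043, 2019.

\bibitem[Taylor(1953)]{taylor1953}
G.~I. Taylor. Dispersion of soluble matter in solvent flowing slowly through a tube. \emph{Proceedings of the Royal Society A}, 219, 1953.

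\bibitem[Zhang et~al.(2019)]{zhang2019}
M.~R. Zhang, J.~Lucas, G.~Hinton, and J.~Ba. Lookahead optimizer: $k$ steps forward, 1 step back. In \emph{NeurIPS}, 2019.

\bibitem[Zhang et~al.(2023)]{zhang2023}
S.~Zhang, S.~Choudhury, S.~U. Stich, and N.~Loizou. Communication-efficient gradient descent-accent methods for distributed variational inequalities: Unified analysis and local updates. arXiv:2306.05100, 2023.

\end{thebibliography}

\appendix

\section{Proofs}\label{app}

The central result is a two-sided energy balance, Proposition~\ref{prop:balance}. One side gives convergence and the other gives the lower bounds. We write $A\lesssim A'$ if $A$ is at most an absolute constant times $A'$. The constants in $O(\cdot)$ are also absolute in Sections~\ref{app:round}--\ref{app:balance}.

\subsection{Within-round dynamics}\label{app:round}

Iterates without a worker index denote tuples, as in $x^r=(x_1^r,\dots,x_n^r)$. For tuples we use the inner product $\frac1n\sum_i\langle x_i,y_i\rangle$ and its norm $\|\cdot\|$. A vector of $\R^d$ is identified with the constant tuple. The map $(\Pi x)_i=x_i-\bar x$ is an orthogonal projection that commutes with $P_r$, and
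\begin{equation}\label{eq:pyth}
\|x\|^2=|\bar x|^2+\|\Pi x\|^2,\qquad \|\Pi x\|^2=\frac1{2n^2}\sum_{i,j}|x_i-x_j|^2 .
\end{equation}
Put $e^r=\Pi x^r$ and $v^r=z^r-y^r$. The merge reads $x^{r+1}=z^r-P_r\Pi y^r$, so $\bar x^{r+1}=\bar z^r$.

Let $\Ht_i=H_i-\Hb$. For $a\in\R^d$, the tuple $\Ht a=(\Ht_ia)_i$ has norm $\sqrt V|a|$. Set $\beta=\eta L\Hm=p\gamma$. We have $1/p\le2/p-1+2\delta\le3/p$ and $V\le\Hm\Hb$. Therefore
\begin{equation}\label{eq:elem}
V/\Hb\le p\Lambda,\qquad \Lambda\le3\Hm/p,\qquad \sqrt V\le\Hm .
\end{equation}

Let $\E_r$ denote expectation given all rounds before round $r$, and let $\cn{Z}=(\E_r\|Z\|^2)^{1/2}$. The noise accumulated by worker $i$ in round $r$ is
\[
\mu_i^r=-\eta\sum_{t<H_i}\bigl(g_i(w_{i,t}^r,\xi_{i,t}^r)-F(w_{i,t}^r)\bigr).
\]
Let $\hat\mu_i^r$ be the same sum restricted to $t<N_i$. The summands are conditionally centered and mutually orthogonal, so
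\begin{equation}\label{eq:noise}
\cn{\mu^r}^2\le\eta^2\Hb\sigma^2,\qquad \cn{\mu^r-\hat\mu^r}^2\le\eta^2\Hb\sigma^2,\qquad \cn{\bar\mu^r}^2\le\eta^2\Hb\sigma^2/n .
\end{equation}

We freeze the field at a virtual point $u^r$, which is the average model with its recent noise removed:
\[
h^0=0,\qquad h^{r+1}=qh^r+\bar\mu^r,\qquad u^r=\bar x^r-h^r,\qquad F_r=F(u^r).
\]
If $\sigma=0$, then $u^r=\bar x^r$. Since $\E|h^{r+1}|^2=q^2\E|h^r|^2+\E|\bar\mu^r|^2$, we have
\begin{equation}\label{eq:h}
\E|h^r|^2\le\eta^2\Hb\sigma^2\min\{r,1/p\}.
\end{equation}
Finally, define
\[
s_r=\bigl(\|e^r\|^2+|h^r|^2+\eta^2\Hb\sigma^2\bigr)^{1/2},\qquad m_r=s_r+\eta\sqrt V|F_r| .
\]
The quantities $u^r$, $F_r$, $s_r$ and $m_r$ are determined before round $r$.

\begin{lemma}[One round with a frozen field]\label{lem:round}
Let Assumptions~\ref{ass:lip} and~\ref{ass:oracle} hold, and let $\beta\le1/2$. There are tuples $b^r$ and $\hat b^r$ with $\cn{b^r},\cn{\hat b^r}\le2\beta m_r$ such that
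\begin{align}
\Pi z^r&=e^r-\eta\Ht F_r+\Pi\mu^r+b^r,\label{eq:z}\\
\Pi y^r&=e^r-(1-\delta)\eta\Ht F_r+\Pi\hat\mu^r+\hat b^r.\label{eq:y}
\end{align}
Moreover,
\begin{align}
\cn{\bar z^r-\bar x^r-\bar\mu^r}&\le2\eta\Hb|F_r|+2\beta s_r,\label{eq:move}\\
\eta\Bigl(\frac1n\sum_i\sum_{t<H_i}\E_r|F(w_{i,t}^r)-F_r|^2\Bigr)^{1/2}&\le2\beta\eta\sqrt{\Hb}\,|F_r|+\frac{2\beta s_r}{\sqrt{\Hm}}.\label{eq:field}
\end{align}
\end{lemma}

\begin{proof}
Drop the superscript $r$. Consider the noiseless trajectory $u_0=u$, $u_{t+1}=u_t-\eta F(u_t)$. It satisfies $|F(u_{t+1})-F(u_t)|\le\eta L|F(u_t)|$. Hence, for $t\le\Hm$,
\begin{equation}\label{eq:ref}
|F(u_t)-F_r|\le\bigl((1+\eta L)^t-1\bigr)|F_r|\le2\beta|F_r| .
\end{equation}
By unbiasedness, $\cn{w_{i,t+1}-u_{t+1}}^2\le(1+\eta L)^2\cn{w_{i,t}-u_t}^2+\eta^2\sigma^2$. Put $s_{r,i}^2=|x_i-u|^2+\eta^2H_i\sigma^2$, and note that $\frac1n\sum_is_{r,i}^2=s_r^2$. Since $\exp(2\beta)\le4$, we get
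\begin{equation}\label{eq:track}
\cn{w_{i,t}-u_t}\le2s_{r,i}\qquad\text{for }t\le H_i .
\end{equation}
Minkowski's inequality, \eqref{eq:ref} and \eqref{eq:track} give \eqref{eq:field}.

Next, write $z_i=x_i-\eta H_iF_r+\mu_i-\varphi(H_i)-\psi_i$, where
\[
\varphi(k)=\eta\sum_{t<k}\bigl(F(u_t)-F_r\bigr),\qquad \psi_i=\eta\sum_{t<H_i}\bigl(F(w_{i,t})-F(u_t)\bigr).
\]
By \eqref{eq:track}, $\cn{\psi}\le2\beta s_r$. By \eqref{eq:ref}, $|\varphi(k)-\varphi(l)|\le2\beta\eta|F_r||k-l|$. Averaging over $i$, and using $\varphi(0)=0$ and $2\beta\le1$, gives \eqref{eq:move}. The second formula in \eqref{eq:pyth} gives $\|\Pi(\varphi(H_i))_i\|\le2\beta\eta\sqrt V|F_r|$, which proves \eqref{eq:z}. The same argument with $N_i=(1-\delta)H_i$ in place of $H_i$ proves \eqref{eq:y}.
\end{proof}

\subsection{Accumulated disagreement}

In this subsection and the next two, Assumptions~\ref{ass:time}--\ref{ass:oracle} hold. We translate so that $x^\star=0$, and we suppose that
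\begin{equation}\label{eq:small}
\beta\le\frac1{40},\qquad \chi:=\beta\sqrt{\frac{\kappa}{p\Hm}}\le\frac1{40}.
\end{equation}
We do not assume that $\Lambda>\kappa$. Fix $R\ge1$. For a random sequence $Z$, let $\tn{Z}^2=\sum_{r<R}\E\|Z_r\|^2$. Define the nonnegative numbers $G,B,\nu,Y,U,W$ by
\begin{align*}
G^2&=\eta^2\Hb\sum_{r<R}\E|F_r|^2, &
B^2&=\frac{\eta^2}{n}\sum_{r<R}\sum_i\sum_{t<H_i}\E|F(w_{i,t}^r)|^2,\\
\nu^2&=\eta^2\Hb\sigma^2R, &
Y^2&=D^2+\nu^2+\E\|x^R\|^2+p\sum_{r=0}^R\E\|e^r\|^2,\\
U&=\sqrt\Lambda\,G, &
W&=D+\nu+\sqrt\kappa\,G .
\end{align*}
They are finite, because $F$ is Lipschitz and the noise has bounded variance. By \eqref{eq:elem} and \eqref{eq:h},
\begin{equation}\label{eq:sizes}
\eta\sqrt V\,\tn{F_r}\le\sqrt p\,U,\qquad \tn{h}\le\frac{\nu}{\sqrt p},\qquad \tn{s}\le\frac{2Y}{\sqrt p},\qquad \tn{m}\le\sqrt p\,U+\frac{2Y}{\sqrt p}.
\end{equation}
Minkowski's inequality and \eqref{eq:field} then give
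\begin{equation}\label{eq:BG}
\sqrt\kappa\,|B-G|\le2\beta\sqrt\kappa\,G+4\chi Y .
\end{equation}
The total slack in Assumption~\ref{ass:minty} is
\[
\mathcal M=\frac{2\eta}{n}\sum_{r<R}\sum_i\sum_{t<H_i}\E\Bigl[\langle F(w_{i,t}^r),w_{i,t}^r\rangle+\rho|F(w_{i,t}^r)|^2\Bigr]\ge0 .
\]
Expanding $|w_{i,t+1}^r|^2$ and summing over all local steps gives the identity
\begin{equation}\label{eq:local}
\sum_{r<R}\E\bigl[\|z^r\|^2-\|x^r\|^2\bigr]=\kappa B^2-\mathcal M+\tn{\mu}^2 .
\end{equation}

\begin{lemma}[A priori bound]\label{lem:apriori}
Under \eqref{eq:small}, we have $Y\le8W+12pU$.
\end{lemma}

\begin{proof}
The mask is independent of $(y^r,z^r)$, and $P_r^\top P_r=P_r$ has mean $pI$. Thus
\begin{align}
\E_r\|x^{r+1}\|^2&=\E_r\bigl[\|z^r\|^2-2p\langle\Pi z^r,\Pi y^r\rangle+p\|\Pi y^r\|^2\bigr]\notag\\
&=\E_r\bigl[\|z^r\|^2-p\|\Pi z^r\|^2+p\|\Pi v^r\|^2\bigr].\label{eq:mask}
\end{align}
Subtracting $\E_r|\bar z^r|^2$ gives the identity $\E_r\|e^{r+1}\|^2=\E_r[q\|\Pi z^r\|^2+p\|\Pi v^r\|^2]$ of \citet{maziane2026}. Together they imply
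\[
\E\|x^{r+1}\|^2+p\,\E\|e^{r+1}\|^2\le\E\|z^r\|^2+2p\,\E\|\Pi v^r\|^2 .
\]
Sum over $r<R$, and use \eqref{eq:local}, $\mathcal M\ge0$, $\tn{\mu}\le\nu$ and $\|e^0\|\le\|x^0\|=D$. This yields
\[
Y^2\le3D^2+2\nu^2+\kappa B^2+2p\tn{\Pi v}^2 .
\]
Subtracting \eqref{eq:y} from \eqref{eq:z}, and using \eqref{eq:noise} and \eqref{eq:sizes}, we get
\begin{equation}\label{eq:v}
\sqrt p\,\tn{\Pi v}\le pU+\nu+4\beta\sqrt p\,\tn{m}\le3pU+\nu+8\beta Y .
\end{equation}
Also $\sqrt\kappa B\le2\sqrt\kappa G+4\chi Y$ by \eqref{eq:BG}. Therefore $Y\le4W+6pU+(4\chi+16\beta)Y$. By \eqref{eq:small}, the last coefficient is at most $1/2$.
\end{proof}

\subsection{Production of disagreement}

The dispersion number appears when we compute how much disagreement the local steps create. Put
\[
\Omega=\sum_{r<R}\E\bigl[\|\Pi z^r\|^2-\|e^r\|^2\bigr].
\]

\begin{lemma}[Production of disagreement]\label{lem:production}
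Under \eqref{eq:small},
\[
\bigl|\Omega-\Lambda G^2-\tn{\Pi\mu}^2\bigr|\lesssim\beta U^2+\gamma UY+(\gamma+\gamma^2)Y^2 .
\]
\end{lemma}

\begin{proof}
The key quantity is the covariance between the workers' step counts and their positions,
\[
a_r=\frac1n\sum_i\Ht_ie_i^r,\qquad |a_r|\le\sqrt V\,\|e^r\| .
\]
Let $A_r=-\eta\,\E\langle a_r,F_r\rangle$ and $\Phi_r=\eta^2V\,\E|F_r|^2$. Sums below are over $0\le r<R$. Note that $\sum\Phi_r=(V/\Hb)G^2$.

\paragraph{Step 1: express $\Omega$ through $A_r$.}
Let $k^r=e^r-\eta\Ht F_r+\Pi\mu^r$. Since $\E_r\mu^r=0$,
\[
\E\|k^r\|^2=\E\|e^r\|^2+2A_r+\Phi_r+\E\|\Pi\mu^r\|^2 .
\]
For the same reason $\cn{e^r+\Pi\mu^r}\le s_r$, so $\cn{k^r}\le m_r$. By \eqref{eq:z}, $\Pi z^r=k^r+b^r$, and hence
\[
\bigl|\cn{\Pi z^r}^2-\cn{k^r}^2\bigr|\le4\beta m_r^2+4\beta^2m_r^2\le6\beta m_r^2 .
\]
Summing and using \eqref{eq:sizes}, we obtain
\begin{equation}\label{eq:Omega}
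\Omega=2\sum A_r+\sum\Phi_r+\tn{\Pi\mu}^2+O(\beta U^2+\gamma Y^2).
\end{equation}

\paragraph{Step 2: a recursion for the covariance.}
We have $\E_re^{r+1}=\E_r[\Pi z^r-p\,\Pi y^r]$. By \eqref{eq:z} and \eqref{eq:y},
\begin{equation}\label{eq:erec}
\E_re^{r+1}=q\,e^r-(q+p\delta)\,\eta\Ht F_r+\E_r[b^r-p\hat b^r],
\end{equation}
and the last term has norm at most $4\beta m_r$. Take the inner product with $-\eta\Ht F_r$, take expectations, and sum. By Cauchy--Schwarz, the last term contributes at most $4\beta\tn{m}\cdot\sqrt p\,U$ in absolute value. Thus
\begin{equation}\label{eq:arec}
-\eta\sum\E\langle a_{r+1},F_r\rangle=q\sum A_r+(q+p\delta)\sum\Phi_r+O(\beta pU^2+\beta UY).
\end{equation}

\paragraph{Step 3: replace $F_r$ by $F_{r+1}$ on the left.}
By definition, $u^{r+1}-u^r=(\bar z^r-\bar x^r-\bar\mu^r)+ph^r$. Both $\eta L\Hb$ and $\eta L\sqrt V$ are at most $\beta$. So \eqref{eq:move} and \eqref{eq:sizes} give
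\begin{align*}
\eta\sqrt V\,\tn{F_{r+1}-F_r}&\le2\beta\eta\sqrt V\,\tn{F_r}+2\beta^2\tn{s}+\beta p\tn{h}\\
&\lesssim\beta\sqrt p\,U+\frac{\beta^2Y}{\sqrt p}+\beta\sqrt p\,Y .
\end{align*}
Since $\sum\E|a_{r+1}|^2\le VY^2/p$, Cauchy--Schwarz yields
\begin{equation}\label{eq:shift}
\eta\sum\E\bigl|\langle a_{r+1},F_{r+1}-F_r\rangle\bigr|\lesssim\beta UY+\beta\gamma Y^2+\beta Y^2 .
\end{equation}
Up to this error, the left side of \eqref{eq:arec} equals $\sum A_{r+1}=\sum A_r+A_R-A_0$.

\paragraph{Step 4: conclude.}
Since $F(0)=0$, we have $|F_r|\le L(\|x^r\|+|h^r|)$. Also $\E|h^R|^2\le\nu^2$ by \eqref{eq:h}. Hence $|A_0|+|A_R|\lesssim\beta Y^2$. Combine this with \eqref{eq:arec} and \eqref{eq:shift}, and divide by $1-q=p$:
\[
\sum A_r=\Bigl(\frac qp+\delta\Bigr)\sum\Phi_r+O\bigl(\beta U^2+\gamma UY+(\gamma+\gamma^2)Y^2\bigr).
\]
Substitute into \eqref{eq:Omega}. The main term is $(1+2q/p+2\delta)(V/\Hb)G^2=\Lambda G^2$.
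\end{proof}

\subsection{Energy balance}\label{app:balance}

\begin{proposition}[Energy balance]\label{prop:balance}
Let \eqref{eq:small} hold, and put $\theta=\gamma+\chi$. For every $R\ge1$,
\[
\Bigl|\E|\bar x^R|^2+(\Lambda-\kappa)G^2+\mathcal M-|\bar x^0|^2-\tn{\bar\mu}^2\Bigr|\lesssim\theta pU^2+\theta UW+(\theta+\theta^2)W^2 .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:pyth} and $\bar z^r=\bar x^{r+1}$, the left side of \eqref{eq:local} equals $\E|\bar x^R|^2-|\bar x^0|^2+\Omega$. Also $\tn{\mu}^2=\tn{\bar\mu}^2+\tn{\Pi\mu}^2$. So the expression inside the absolute value is exactly
\[
\kappa(B^2-G^2)-\bigl(\Omega-\Lambda G^2-\tn{\Pi\mu}^2\bigr).
\]
By \eqref{eq:BG}, $\sqrt\kappa|B-G|\lesssim\theta(W+Y)$, and therefore $\kappa|B^2-G^2|\lesssim(\theta+\theta^2)(W+Y)^2$. With Lemma~\ref{lem:production} and $\beta\le\theta p$, the total error is at most an absolute constant times
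\[
\theta pU^2+\theta UY+(\theta+\theta^2)(W+Y)^2 .
\]
Now insert $Y\lesssim W+pU$ from Lemma~\ref{lem:apriori}. Since $\theta p\le\beta+\chi\le1$, we have $(\theta+\theta^2)p^2U^2\le2\theta pU^2$. The claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $\lambda=\Lambda/\kappa>1$ and $c\le1/70$. Condition \eqref{eq:step} says that $\beta\le c$ and $\gamma\le c(\sqrt\lambda-1)$. By \eqref{eq:elem},
\begin{equation}\label{eq:chi}
\chi^2=\frac{\gamma^2p\kappa}{\Hm}\le\frac{3\gamma^2}{\lambda}.
\end{equation}
Hence $\chi\le\sqrt3\,c$, so \eqref{eq:small} holds. It also follows that $\theta\le3\gamma$ and $\theta p\le3\beta$.

Put $g=\sqrt\kappa\,G$ and $W_0=D+\nu$. Then $U=\sqrt\lambda\,g$, $W=W_0+g$ and $(\Lambda-\kappa)G^2=(\lambda-1)g^2$. The error in Proposition~\ref{prop:balance} is at most an absolute constant times
\[
\bigl(\beta\lambda+\gamma\sqrt\lambda+\gamma+\gamma^2\bigr)g^2+\gamma\sqrt\lambda\,gW_0+(\gamma+\gamma^2)W_0^2 .
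\]
The stepsize condition gives
\[
\beta\le\gamma\le\gamma\sqrt\lambda\le c(\lambda-1),\qquad \gamma^2\le c(\lambda-1),\qquad \beta\lambda=\beta(\lambda-1)+\beta\le2c(\lambda-1).
\]
For the cross term, Young's inequality gives
\[
\gamma\sqrt\lambda\,gW_0\le c(\lambda-1)g^2+\frac{\gamma^2\lambda}{c(\lambda-1)}W_0^2,
\qquad\text{where}\quad
\frac{\gamma^2\lambda}{\lambda-1}=\gamma^2+\frac{\gamma^2}{\lambda-1}\le\gamma^2+\gamma .
\]
So the error is at most $C_1c(\lambda-1)g^2+(C_1/c)(\gamma+\gamma^2)W_0^2$, where $C_1$ is absolute and independent of $c$. Fix $c=\min\{1/70,1/(2C_1)\}$. We have $\mathcal M\ge0$, $|\bar x^0|\le D$ and $\tn{\bar\mu}^2\le\nu^2/n$. Proposition~\ref{prop:balance} therefore gives
\begin{equation}\label{eq:G}
(\Lambda-\kappa)G^2\lesssim(1+\gamma)^2D^2+\Bigl(\frac1n+\gamma+\gamma^2\Bigr)\nu^2 .
\end{equation}

It remains to pass from $u^r$ to $\bar x^r$. By \eqref{eq:chi}, $\eta^2L^2\Hb/p\le\chi^2/\kappa\le3\gamma^2/\Lambda$. Together with \eqref{eq:sizes}, this gives
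\[
\eta^2\Hb\sum_{r<R}\E|F(\bar x^r)|^2\le2G^2+2\eta^2L^2\Hb\,\tn{h}^2\le2G^2+\frac{6\gamma^2\nu^2}{\Lambda-\kappa}.
\]
Insert \eqref{eq:G} and divide by $\eta^2\Hb R$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
Here $\sigma=0$, so $\nu=0$ and $u^r=\bar x^r$. We write $G_R$ for $G$ to show the horizon.

\paragraph{Step 1: the instances.}
Identify the first two coordinates with $\mathbb C$. For $0<\ell\le L$ with $\rho\ell\le1$, let $F$ multiply this complex coordinate by
\[
\ell\bigl(-\rho\ell+\mathrm i\sqrt{1-\rho^2\ell^2}\bigr)
\]
and send the other coordinates to zero. Then $F$ is $\ell$-Lipschitz, and $\langle F(x),x\rangle=-\rho|F(x)|^2$ for all $x$. So Assumption~\ref{ass:minty} holds with $x^\star=0$, and $\mathcal M=0$. For $\rho=0$, this is the bilinear game $\phi(u,v)=-\ell uv$.

Start all workers at the first basis vector. The iterates stay in the plane, so
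\[
G_R^2=\eta^2\Hb\ell^2\sum_{r<R}\E|\bar x^r|^2 .
\]
Apply Proposition~\ref{prop:balance} with $\ell$ in place of $L$. As $\ell\to0$ with everything else fixed, $\beta$, $\chi$ and $\theta$ tend to zero. Hence there are numbers $\epsilon_\ell\to0$, \emph{independent of $R$}, such that for all small $\ell$ and all $R\ge1$,
\begin{equation}\label{eq:twosided}
\bigl|\E|\bar x^R|^2+(\Lambda-\kappa)G_R^2-1\bigr|\le\epsilon_\ell\,(1+G_R^2).
\end{equation}

\paragraph{Step 2: divergence.}
Let $\Lambda<\kappa$, and choose $\ell$ so that $\epsilon_\ell\le\frac12\min\{1,\kappa-\Lambda\}$. Put $\alpha=\frac12(\kappa-\Lambda)\eta^2\Hb\ell^2>0$. Then \eqref{eq:twosided} gives
\[
\E|\bar x^R|^2\ge\frac12+\alpha\sum_{r<R}\E|\bar x^r|^2 .
\]
By induction, $\E|\bar x^R|^2\ge\frac12(1+\alpha)^R$. Since $|F(\bar x^R)|=\ell|\bar x^R|$, this proves (a).

\paragraph{Step 3: the lower bound on $\Gamma$.}
Let $\Lambda\ge\kappa$, and suppose that $\Gamma<\infty$. Then $G_R^2\le\eta^2\Hb\Gamma$ for all $R$, so $\E|\bar x^R|^2\to0$. Letting $R\to\infty$ in \eqref{eq:twosided} gives
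\[
1-\epsilon_\ell\le(\Lambda-\kappa+\epsilon_\ell)\,\eta^2\Hb\Gamma .
\]
Now let $\ell\to0$. If $\Lambda=\kappa$, we reach a contradiction, which proves (b). If $\Lambda>\kappa$, we obtain the lower bound in (c).

\paragraph{Step 4: the upper bound on $\Gamma$.}
Let $\eta\to0$ with $\kappa<\Lambda$ fixed. Again $\beta$, $\chi$ and $\theta$ tend to zero. Proposition~\ref{prop:balance} gives $(\Lambda-\kappa)G_R^2\le D^2+o(1)(D^2+G_R^2)$, uniformly over $R$ and over all instances. Hence $\eta^2\Hb\Gamma\le(1+o(1))/(\Lambda-\kappa)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:iterates}}

\begin{proof}
Every $x^\star\in X^\star$ satisfies Assumption~\ref{ass:minty} with $\rho=0$. By \eqref{eq:G}, Lemma~\ref{lem:apriori}, \eqref{eq:BG} and \eqref{eq:v}, each of $G$, $Y$, $B$ and $\tn{\Pi v}$ is at most a constant times $D$. This constant does not depend on $R$, on $x^\star$, or on the initial models. In particular, for some such constant $C_2$,
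\begin{equation}\label{eq:summable}
\sum_{r\ge0}\E\bigl[|F(\bar x^r)|^2+\|e^r\|^2\bigr]\le C_2\|x^0-x^\star\|^2 .
\end{equation}
Thus $F(\bar x^r)\to0$ and $e^r\to0$ almost surely.

We now use the standard quasi-Fej\'er argument \citep{combettes2015}. Expanding the local steps and using \eqref{eq:mask}, we get
\[
\E_r\|x^{r+1}-x^\star\|^2\le\|x^r-x^\star\|^2+\frac{\eta^2}{n}\sum_i\sum_{t<H_i}|F(w_{i,t}^r)|^2+p\|\Pi v^r\|^2 .
\]
Since $\sigma=0$, the two added terms are determined by $x^r$. They are almost surely summable by the bounds on $B$ and $\tn{\Pi v}$. A nonnegative adapted sequence with $\E_rZ_{r+1}\le Z_r+Z_r'$, where $Z_r'\ge0$ is adapted and almost surely summable, converges almost surely \citep{robbins1971}. So $\|x^r-x^\star\|$ converges almost surely.

This holds simultaneously for all $x^\star$ in a countable dense subset of $X^\star$, and hence for all $x^\star\in X^\star$. The bounded sequence $\bar x^r$ has a cluster point $x^\infty$, and $F(x^\infty)=0$. The convergent sequence $\|x^r-x^\infty\|$ has a subsequence that tends to zero, so its limit is zero.

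For the last claim, let $E_r=\E\min_{x^\star\in X^\star}\|x^r-x^\star\|^2=\E[\dist(\bar x^r,X^\star)^2+\|e^r\|^2]$. Apply \eqref{eq:summable} conditionally, with $x^r$ as the initial tuple and the nearest zero as $x^\star$. With the error bound, this gives $T_r:=\sum_{k\ge r}E_k\le C_3E_r$ for a constant $C_3>1$. Hence $T_{r+1}=T_r-E_r\le(1-1/C_3)T_r$, and $E_r\le T_r$ decays geometrically. A nonzero affine operator with a zero satisfies the error bound, with $\alpha$ its smallest nonzero singular value.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:step}}

\begin{proof}
Let $\iota>0$ be the ratio of the variance to the mean of the integers $\tau/\tau_i$, and let $M_0=\max\{8,4/\iota\}$. Then $V/\Hb=M\iota$ and $\Lambda\ge M\iota/p\ge4$. Hence $p(\sqrt\Lambda-1)\ge\frac12\sqrt{pM\iota}$. Since $\Hm=M\max_i(\tau/\tau_i)$, the first claim follows.

Now let $\eta\ge8\eta_\star$. We use the bilinear game and the start from the proof of Theorem~\ref{thm:exact}. A local step multiplies the complex coordinate by $\omega=1-\mathrm i\eta\ell$. Each $H_i$ is a positive multiple of $M$, and $y^r=z^r$.

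Suppose first that $\eta L\ge8/M$. Since $M\ge8$, we have $\tan(2\pi/M)\le8/M$. We may therefore choose $\ell\le L$ with $\eta\ell=\tan(2\pi/M)$. Then $\omega^M=|\omega|^M>1$ is real. A merge either leaves the first coordinates alone or replaces them by their average. By induction, every $x_i^r$ is real and at least $|\omega|^{Mr}$.

Otherwise, $8\sqrt{p/M}\le\eta L<8/M$, and so $p<1/M\le1/8$. Choose $\ell=L$. We have $\E x^{r+1}=(I-p\Pi)\E z^r$ and $\E z_i^r=\omega^{H_i}\E x_i^r$. Therefore $\|\E x^{r+1}\|\ge q|\omega|^M\|\E x^r\|$. By Bernoulli's inequality,
\[
q|\omega|^M=q(1+\eta^2L^2)^{M/2}\ge(1-p)(1+32p)>1 .
\]
Jensen's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ode}}

\begin{proof}
In this proof, constants may depend on everything except $\eta$ and $r$. Unless stated otherwise, $O(\cdot)$ bounds the $L^2$ norm of a random vector. We write $F$ and $J$ for their values at $\bar x^r$.

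\paragraph{Step 1: the disagreement is $O(\eta)$.}
Since the field is bounded, $e^{r+1}=(I-P_r)e^r+O(\eta)$ with a deterministic bound on the remainder. So each coordinate of $e_i^r$ is at most $O(\eta)$ times one plus the number of consecutive masks that have just missed it. This number is stochastically dominated by a geometric variable. Hence $e^r=O(\eta)$ in $L^4$, uniformly in $r$. The same holds for $a_r=\frac1n\sum_i\Ht_ie_i^r$ and for $w_{i,t}^r-\bar x^r$.

\paragraph{Step 2: expand one round.}
We have $w_{i,t}^r-\bar x^r=e_i^r-\eta tF+O(\eta^2)$. By Taylor's formula and Step~1,
\[
F(w_{i,t}^r)=F+J(e_i^r-\eta tF)+O(\eta^2).
\]
Sum over $t<H_i$ and average over $i$. Since $\frac1n\sum_iH_ie_i^r=a_r$ and $\frac1n\sum_iH_i^2=V+\Hb^2$,
\[
\bar x^{r+1}=\bar x^r-\eta\Hb F-\eta Ja_r+\frac{\eta^2}{2}\bigl(V+\Hb^2-\Hb\bigr)JF+O(\eta^3).
\]
Equation \eqref{eq:erec} uses only Lemma~\ref{lem:round}, so it applies here. It gives
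\[
a_{r+1}-a_r=-pa_r-(q+p\delta)\eta VF+\Delta_r+O(\eta^2),
\]
where $\Delta_r=a_{r+1}-\E_ra_{r+1}$ satisfies $\E_r\Delta_r=0$ and $\Delta_r=O(\eta)$.

\paragraph{Step 3: remove $a_r$ with a corrector.}
Let $\hat x^r=\bar x^r-\frac\eta pJ(\bar x^r)a_r$. Then $\hat x^0=x^0$ and $\hat x^r=\bar x^r+O(\eta^2)$. The bound $J(\bar x^{r+1})-J(\bar x^r)=O(\eta)$ holds deterministically. Combining the two expansions of Step~2, the terms in $Ja_r$ cancel, and we obtain
\[
\hat x^{r+1}=\hat x^r-\eta\Hb F+\frac{\eta^2}{2}\bigl(\Hb^2+\Hb(\Lambda-1)\bigr)JF-\frac\eta pJ\Delta_r+O(\eta^3).
\]
Let $\Psi$ be the flow map of \eqref{eq:ode} over time $\eta\Hb$. It is $(1+O(\eta))$-Lipschitz, and Taylor's formula gives, uniformly in $x$,
\[
\Psi(x)=x-\eta\Hb F(x)+\frac{\eta^2}{2}\bigl(\Hb^2+\Hb(\Lambda-1)\bigr)J(x)F(x)+O(\eta^3).
\]
Since $\hat x^r-\bar x^r=O(\eta^2)$, it follows that $\hat x^{r+1}=\Psi(\hat x^r)-\frac\eta pJ\Delta_r+O(\eta^3)$.

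\paragraph{Step 4: conclude.}
Let $E_r=\E|\hat x^r-X(\eta\Hb r)|^2$. The term in $\Delta_r$ is conditionally centered and has second moment $O(\eta^4)$. Young's inequality with weight $\eta$ handles the remainder, so
\[
E_{r+1}\le(1+\eta)\bigl[(1+O(\eta))E_r+O(\eta^4)\bigr]+O(\eta^5).
\]
Since $E_0=0$ and $r=O(1/\eta)$, we get $E_r=O(\eta^3)$. Replacing $\hat x^r$ by $\bar x^r$ changes the $L^2$ distance by $O(\eta^2)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:time}}

\begin{proof}
For $\Lambda\ge4$, the stated stepsize satisfies \eqref{eq:step} and gives $\gamma=c$. Also $\Lambda-1\ge3\Lambda/4\ge3V/(4p\Hb)$. Substituting into \eqref{eq:rate} gives \eqref{eq:simple}.

With $\iota$ as in the proof of Proposition~\ref{prop:step}, we have $V/\Hb=(M+\zeta/\tau)\iota\ge M\iota$. Choose
\[
M=\Bigl\lceil\frac1\iota\max\Bigl\{4,\frac{2C'p\sigma^2}{\varepsilon}\Bigr\}\Bigr\rceil,\qquad
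R=\Bigl\lceil\frac{2C'\Hm^2}{V}\cdot\frac{L^2D^2}{p\varepsilon}\Bigr\rceil .
\]
Then $\Lambda\ge4$, and each term of \eqref{eq:simple} is at most $\varepsilon/2$. The ratio $\Hm^2/V$ depends only on the speeds. Multiplying $R$ by the round length $M\tau+\zeta$ gives the time bound.
\end{proof}

\end{document}
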